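# DIRECT PROOFS OF TWO SENSITIVITY FORMULAS FOR VARIATIONAL SETS OF TYPE 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Lv, Fan, Yao, and Zhai computed the variational set of type 2 of the solution map of a parametric weak set-valued equilibrium problem. We prove their formula directly from the definitions, using only part of their hypotheses: a closed bounded constraint graph, their two semi-radiality assumptions, and either directional metric regularity or a qualification condition at one point. We also give a short proof of their formula for variational inequalities with finite-dimensional range, under their star-shapedness, compactness, closedness, and qualification assumptions. Neither proof uses a calculus rule.

**Keywords.** Equilibrium problems; Sensitivity analysis; Variational inequalities; Variational sets.

## 1. Introduction

Sensitivity analysis describes, through the data of a problem, how its solutions move with a parameter. When solutions are not unique, one tool for this purpose is the variational set of Khanh and Tuan [1]. Anh, Khanh, and Tung [2] developed its calculus, and Anh and Khanh [3] applied it to perturbation maps in vector optimization. For weak vector equilibrium problems, Li and Li [4] worked with contingent derivatives, and Anh worked with variational sets of type 1 [5] and second-order contingent derivatives [6].

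Wang et al. [7] treated variational sets of type 2, in which the step sizes are arbitrary positive numbers. Their main result [7, Theorem 5.1] concerns the solution map of a set-valued equilibrium problem. Its proof has three components:

- a formula for the variational set of a weak perturbation map [7, Propositions 2.1 and 2.2], based on three lemmas from [3];
- an implicit map formula [7, Proposition 5.1];
- a formula for a union of values over the constraint set [7, Proposition 5.2].

Their other theorem [7, Theorem 4.1], on variational inequalities, is deduced from an implicit map formula and a sum rule. We know of no other proofs of these theorems.

Here we prove the equilibrium theorem without first establishing any of the three components. One inclusion follows by evaluating two maps along the same sequence. For the other, we use the fact that type 2 admits constant step sizes. The derivative condition in a direction $x$ therefore gives the equilibrium inequality itself on the whole ray $x_0+rx$, $r>0$. This removes the need for domination, proto-variational, and comparability assumptions, and for finite dimensionality. For the variational inequality, a single normalization replaces both auxiliary formulas.

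Section 2 fixes the notation. Section 3 treats variational inequalities. Section 4, which is independent of Section 3, proves the main theorem. Section 5 concludes the paper.

## 2. Preliminaries

All spaces are real normed spaces. We write $\operatorname{gr}L$ for the graph of a set-valued map $L$ and $d(x,A)$ for the distance from $x$ to $A$, with $d(x,\emptyset)=\infty$. Let $C\subsetneq Y$ be a closed convex cone with nonempty interior, so that $0\notin\operatorname{int}C$. For $A\subseteq Y$, put
$$\operatorname{WMin}_C A:=\{a\in A\mid (A-a)\cap(-\operatorname{int}C)=\emptyset\}.$$

**Definition 2.1.** [1, 7] For $L:P\to2^Y$ and $l_0\in L(w_0)$, the first-order *variational set of type 2* is
$$\overline W(L,(w_0,l_0)):=\{v\mid \exists r_n>0,\ \exists (w_n,v_n)\to(w_0,v):\ l_0+r_nv_n\in L(w_n)\ \ \forall n\}.$$
Constant sequences show that this set contains $0$.

**Definition 2.2.** [7] Let $L:P\times E\to2^Y$, $w_0\in P$, $e_0,e\in E$, and $l_0\in Y$. Consider the relation
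$$l_0+r_nv_n\in L(w_n,e_0+r_ne_n)\quad\text{for all }n.\tag{2.1}$$

(i) The *radial-variational set* $W(L,(w_0,e_0[e]),l_0)$ consists of all $v$ such that (2.1) holds for some $r_n>0$ and some $(w_n,e_n,v_n)\to(w_0,e,v)$.

(ii) The set $V(L,(w_0,e_0[e]),l_0)$ is defined in the same way, with the further requirement $r_n\to0$.

(iii) $L$ is *semi-radial* at $((w_0,e_0),l_0)$ in the direction $e$ if, for every $v\in W(L,(w_0,e_0[e]),l_0)$, all $r_n>0$, and all $(w_n,e_n)\to(w_0,e)$, there are $v_n\to v$ satisfying (2.1).

If $E$ is a product, each of its variables carries its own bracket. The variable without a bracket is the parameter, wherever it is placed.

**Remark 2.1.** The set in (ii) is denoted by $V_q$ or $V_S$ in [7]. Property (iii) is called "having the first-order semi-radial-variational set" there. It says that $W$ equals the set $W_{srv}$ displayed in [7, Definition 3.3(ii)], and this is how that definition is used in the proofs of [7, Propositions 5.1 and 5.2].

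**Definition 2.3.** [2, 7] A map $L:E\to2^Y$ is

(i) *closed at* $e_0$ if $l_n\in L(e_n)$ and $(e_n,l_n)\to(e_0,l)$ imply $l\in L(e_0)$;

(ii) *compact with respect to its domain* if every sequence $l_n\in L(e_n)$ with $\{e_n\}$ convergent has a convergent subsequence;

(iii) *star-shaped at* $e_0$ if $(1-\beta)L(e_0)+\beta L(e)\subseteq L((1-\beta)e_0+\beta e)$ whenever $L(e)\ne\emptyset$ and $\beta\in[0,1]$.

## 3. Sensitivity Analysis of the Variational Inequality

Let $\Phi,N:P\times X\to2^Z$ and $Q:=\Phi+N$. Define
$$M(w,z):=\{x\in X\mid z\in Q(w,x)\},\qquad R(w,x,z):=\Phi(w,x)\cap(z-N(w,x)).$$
Thus $x\in M(w,z)$ if and only if $R(w,x,z)\neq\emptyset$. Variational inequalities correspond to the case in which $N$ is the normal cone map of a convex set. The maps $\Phi,N,R$ are called $F,N_K,S$ in [7, Section 4].

Fix $x_0\in M(w_0,z_0)$ and put $R_0:=R(w_0,x_0,z_0)$. For $y_0\in R_0$ and $u\in X$, write
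$$A_{y_0}(u):=W(\Phi,(w_0,x_0[u]),y_0),\qquad B_{y_0}(u):=W(N,(w_0,x_0[u]),z_0-y_0).$$

**Theorem 3.1.** *Let $Z$ be finite dimensional, and suppose that*

*(i) $M$ is star-shaped at $(w_0,z_0)$;*

*(ii) $\Phi$ is compact with respect to its domain, and $R$ is closed at $(w_0,x_0,z_0)$;*

*(iii) $V(Q,(w_0,x_0[0]),z_0)=\{0\}$, and $V(R,(w_0,x_0[0],z_0[0]),y_0)=\{0\}$ for all $y_0\in R_0$;*

*(iv) $A_{y_0}(u)\cap(v-B_{y_0}(u))\subseteq W(R,(w_0,x_0[u],z_0[v]),y_0)$ for all $y_0\in R_0$, $u\in X$, and $v\in Z$.*

*Then*
$$\overline W(M,((w_0,z_0),x_0))=\Big\{u\in X\ \Big|\ \bigcup_{y_0\in R_0}\big(A_{y_0}(u)+B_{y_0}(u)\big)\neq\emptyset\Big\}.\tag{3.1}$$

*Proof.* If $u$ belongs to either side of (3.1), then there are $r_n>0$, $u_n\to u$, and points $(w_n,z_n)$ with
$$x_0+r_nu_n\in M(w_n,z_n).\tag{3.2}$$
For the left side, this is part of the definition. For the right side, take $v\in A_{y_0}(u)+B_{y_0}(u)$. By (iv), the set $W(R,(w_0,x_0[u],z_0[v]),y_0)$ is nonempty, which gives (3.2).

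By (i), relation (3.2) is preserved when the triple $(r_n,w_n-w_0,z_n-z_0)$ is multiplied by any $\beta_n\in(0,1]$. We may thus assume that $(r_n,w_n,z_n)\to(0,w_0,z_0)$. In particular, $u$ belongs to the left side.

To see that $u$ belongs to the right side, choose $y_n\in R(w_n,x_0+r_nu_n,z_n)$. By (ii), after passing to a subsequence, $y_n\to y_0\in R_0$. Put
$$s_n:=r_n+\|z_n-z_0\|+\|y_n-y_0\|\to0.$$
Along a further subsequence,
$$s_n^{-1}(r_n,\ z_n-z_0,\ y_n-y_0)\to(\rho,\zeta,\eta),\qquad \rho+\|\zeta\|+\|\eta\|=1.$$
Suppose that $\rho=0$. Then $r_nu_n/s_n\to0$. With the step sizes $s_n$, the first condition in (iii) gives $\zeta=0$, and the second then gives $\eta=0$, a contradiction. Hence $\rho>0$. With the step sizes $r_n$, the relations
$$y_n\in\Phi(w_n,x_0+r_nu_n),\qquad z_n-y_n\in N(w_n,x_0+r_nu_n)$$
now give $\eta/\rho\in A_{y_0}(u)$ and $(\zeta-\eta)/\rho\in B_{y_0}(u)$. □

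**Remark 3.1.** Theorem 3.1 contains [7, Theorem 4.1], which also assumes that $M$ is convex and that $N$ is compact with respect to its domain. Shortening steps by star-shapedness appears in [2] and [7, Proposition 4.1]. Normalization under a qualification condition is a standard device in the calculus of set-valued maps; see [8] and [7, Propositions 3.2 and 4.1]. The saving here comes from shortening the steps first and then normalizing all three increments together.

## 4. Sensitivity Analysis of the Equilibrium Problem

Let $F:X\times X\times Z\to2^Y$ and $K:Z\to2^X$, where $X,Y,Z$ have arbitrary dimension. The weak equilibrium problem with parameter $w$ has the solution set
$$S(w):=\{x\in K(w)\mid F(x,y,w)\cap(-\operatorname{int}C)=\emptyset\ \ \forall y\in K(w)\}.$$
As in [7], put
$$G(w,x):=\{0\}\cup\bigcup_{y\in K(w)}F(x,y,w),\qquad J(w,x):=\operatorname{WMin}_CG(w,x),$$
$$H(w,x):=\{y\in K(w)\mid F(x,y,w)\neq\emptyset\}.$$
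The relation $0\in J(w,x)$ means that $F(x,y,w)$ misses $-\operatorname{int}C$ for every $y\in K(w)$. Hence
$$S(w)=\{x\in K(w)\mid 0\in J(w,x)\}.\tag{4.1}$$

Fix $x_0\in S(w_0)$. For $y_0\in K(w_0)$, write
$$T(y_0):=\overline W(K,(w_0,y_0)),\qquad D_{y_0}(x,y):=W(F,(x_0[x],y_0[y],w_0),0),$$
and let
$$\Delta:=\{x\in T(x_0)\mid 0\in W(J,(w_0,x_0[x]),0)\}.$$
Note that $0\in T(y_0)$ and $0\in\Delta$.

**Definition 4.1.** [7] (cf. [9]) The map $S$ is *Robinson metrically regular along $K$ around $(w_0,x_0)$ in the direction $x$* if there are $\mu,\gamma,\lambda>0$ such that
$$d(x_0+tx',S(w))\le\mu\, d(0,J(w,x_0+tx'))$$
whenever $0<t<\lambda$, $\|w-w_0\|\le\lambda$, $\|x'-x\|\le\lambda$, $x_0+tx'\in K(w)$, and $d(0,J(w,x_0+tx'))<\gamma$.

**Theorem 4.1.** *Suppose that*

*(i) $\operatorname{gr}K$ is closed and bounded;*

*(ii) for all $x\in\Delta$, $y_0\in K(w_0)$, and $y\in T(y_0)$, the map $F$ is semi-radial at $((x_0,y_0,w_0),0)$ in the direction $(x,y)$, and $J$ is semi-radial at $((w_0,x_0),0)$ in the direction $x$.*

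*Suppose also that at least one of the following holds:*

*(a) $S$ is Robinson metrically regular along $K$ around $(w_0,x_0)$ in every direction $x\in\Delta$;*

*(b) $V(H,(w_0,x_0[0]),x_0)=\{0\}$.*

*Then*
$$\overline W(S,(w_0,x_0))=\{x\in T(x_0)\mid D_{y_0}(x,y)\cap(-\operatorname{int}C)=\emptyset\ \ \forall y_0\in K(w_0),\ \forall y\in T(y_0)\}.\tag{4.2}$$

*Proof.* Let $x\in\overline W(S,(w_0,x_0))$. Then $x\in\Delta$ by (4.1). Take $y_0\in K(w_0)$, $y\in T(y_0)$, and $v\in D_{y_0}(x,y)$. Choose $t_n>0$ and $(w_n,y_n)\to(w_0,y)$ with $y_0+t_ny_n\in K(w_n)$. Along these sequences, (ii) provides $v_n\to v$ and $z_n\to0$ such that
$$t_nv_n\in F(x_0+t_nx,\,y_0+t_ny_n,\,w_n)\subseteq G(w_n,x_0+t_nx),\qquad t_nz_n\in J(w_n,x_0+t_nx).$$
The weak minimality of $t_nz_n$ gives $v_n-z_n\notin-\operatorname{int}C$. Since $-\operatorname{int}C$ is open, $v\notin-\operatorname{int}C$. Thus $x$ belongs to the right side of (4.2).

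Conversely, let $x$ belong to the right side. We may assume that $x\ne0$. For $r>0$ and $y_0\in K(w_0)$, constant sequences show that
$$F(x_0+rx,y_0,w_0)\subseteq r\,D_{y_0}(x,0),$$
and the latter set misses $-\operatorname{int}C$. Therefore
$$0\in J(w_0,x_0+rx)\quad\text{for every }r>0.\tag{4.3}$$
In particular $x\in\Delta$, again by constant sequences.

Since $x\in T(x_0)$, there are $r_n>0$ and $(w_n,x_n)\to(w_0,x)$ with $x_0+r_nx_n\in K(w_n)$. As $\operatorname{gr}K$ is bounded and $x\neq0$, we may assume that $r_n\to r\in[0,\infty)$.

*Case I: $r>0$.* Since $\operatorname{gr}K$ is closed, $x_0+rx\in K(w_0)$. By (4.1) and (4.3), $x_0+rx\in S(w_0)$, so $x\in\overline W(S,(w_0,x_0))$.

*Case II: $r=0$ and (a) holds.* Since $x\in\Delta$, (ii) provides $z_n\to0$ with $r_nz_n\in J(w_n,x_0+r_nx_n)$. For large $n$, (a) gives
$$d(x_0+r_nx_n,S(w_n))\le\mu r_n\|z_n\|.$$
Hence there are $\hat x_n$ with $x_0+r_n\hat x_n\in S(w_n)$ and $\|\hat x_n-x_n\|\le\mu\|z_n\|+1/n$. Then $\hat x_n\to x$, so $x\in\overline W(S,(w_0,x_0))$.

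This proves the theorem under (a). Under (b), it suffices to exclude the remaining case.

*Case III: $r=0$ and (b) holds.* Since the set in (b) contains $0$, there are $p_n,q_n\to0$, $w_n'\to w_0$, and $f_n\in F(x_0+p_n,x_0+q_n,w_n')$. For $\tau_n:=n(1+\|f_n\|)$ we have $(p_n,q_n,f_n)/\tau_n\to0$, so $0\in D_{x_0}(0,0)$. Apply the semi-radiality of $F$ with step sizes $1$, parameters $w_n$, and directions $(0,r_nx_n)\to(0,0)$. It gives $F(x_0,x_0+r_nx_n,w_n)\neq\emptyset$, and hence $x_0+r_nx_n\in H(w_n,x_0)$. Thus $x\in V(H,(w_0,x_0[0]),x_0)=\{0\}$, a contradiction. □

**Remark 4.1.** Theorem 4.1 contains [7, Theorem 5.1], whose conclusion is (4.2). Through [7, Propositions 5.1 and 5.2], that theorem assumes:

- compactness of $\operatorname{gr}K$, which implies (i);
- semi-radiality of $F$ and $J$ at the points and in the directions occurring in those propositions, which implies (ii);
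- directional Robinson metric regularity, which gives (a);
- $V(H,(w_0,x_0[0]),y_0)=\{0\}$ for every $y_0\in K(w_0)$, which gives (b) for $y_0=x_0$.

Its other assumptions, namely $\dim X<\infty$ and the domination, proto-variational, and comparability conditions, are not used. Since it assumes both (a) and (b), only one of Cases II and III is needed to recover it.

As printed, [7, Definition 5.2] centers the ball for $x'$ at $x_0$, whereas the proof of [7, Proposition 5.1] centers it at $x$, as we do. Alternative (b) shows that [7, Theorem 5.1] holds under either reading.

**Remark 4.2.** The reformulation (4.1) and the estimate in Case II are taken from [7, Section 5], which builds on [5]; see also [4]. The regularity inequality applies only to steps smaller than $\lambda$, a restriction that is not checked in the proof of [7, Proposition 5.1]. Here (4.3) and Case I deal with the steps that do not tend to zero.

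The following example shows that Theorem 4.1 applies to problems not covered by [7], and that (a) and (b) cannot both be omitted.

**Example 4.1.** Let $X=Y=Z=\mathbb R$, $C=\mathbb R_+$, and $(w_0,x_0)=(0,0)$. Let $K(w)=[-|w|,|w|]$ for $|w|\le1$, and $K(w)=\emptyset$ otherwise. Then (i) holds, $K(0)=\{0\}$, and $T(0)=\mathbb R$.

(1) Let $F(x,y,w)=\{x\}$. For $|w|\le1$, we have $J(w,x)=\{\min(x,0)\}$ and $S(w)=[0,|w|]$. Condition (ii) holds, and (a) holds with $\mu=\gamma=\lambda=1$. Since $D_0(x,y)=\{x\}$, both sides of (4.2) equal $\mathbb R_+$. However, $V(H,(0,0[0]),0)=\mathbb R$, so [7, Theorem 5.1] does not apply.

(2) Let $F(x,y,w)=\{-|wx|\}$. For $|w|\le1$, we have $J(w,x)=\{-|wx|\}$ and $S(w)=\{0\}$. Condition (ii) holds, with $D_0(x,y)=W(J,(0,0[x]),0)=\{0\}$. The left side of (4.2) is $\{0\}$, while the right side is $\mathbb R$.

## 5. Concluding Remarks

Both sensitivity theorems of [7] follow directly from the definitions, under a subset of the original hypotheses. In each proof, the key is the freedom to choose step sizes in variational sets of type 2. For the variational inequality, star-shapedness makes the steps small at the outset. For the equilibrium problem, constant steps give (4.3), so that no formula for the variational sets of $G$ or $J$ is required.
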